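# The Exact Asymptotic Privacy of Adaptive Gossip Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized gradient descent, nodes evaluate their gradients at states that an observer cannot see. Linear-systems analyses of noisy gossip are exact for contributions fixed in advance, and it has been open whether their guarantees extend to this adaptive case. We determine the worst-case adaptive privacy loss, including its leading constant, for every primitive gossip matrix, with or without secure summation and collusion. The gradients are only assumed to be clipped. As the number of rounds $T$ grows at a fixed privacy level, the worst-case $(\varepsilon,\delta)$-curve converges to that of a Gaussian mechanism with squared sensitivity $\kappa_{\rm ad}T$. Here $\kappa_{\rm ad}$ is the supremum of an explicit function of two frequencies, one in time and one in parameter space. Setting the second to zero gives the non-adaptive constant. On some graphs $\kappa_{\rm ad}$ equals the constant $1/n$ of central aggregation. On others it exceeds the non-adaptive constant by a factor of order $n$, however large the noise is.

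## 1 Introduction

Gossip protocols (Boyd et al., 2006) let $n$ nodes train a model without a server. In each round, every node takes a noisy gradient step and averages the result with its neighbors. A participant sees only part of the traffic, so noise added elsewhere in the graph helps to protect each record. Pairwise network differential privacy (Cyffers et al., 2022) measures this effect.

**Linear Analyses of Gossip.** Koskela and Kulkarni (2025) write the view of a node as a projected Gaussian mechanism. Their Thm. 8 treats non-adaptive contributions under secure summation, and they observe numerically a squared sensitivity near $T/n$. Their adaptive bound, Thm. 9, discloses the whole neighborhood of the protected node and therefore does not depend on the observer. They ask whether the non-adaptive results can be carried over to adaptive compositions.

The closest later results are those of Bellet et al. (2026), who treat decentralized algorithms as matrix mechanisms, and the revised paper of Koskela and Kulkarni (2026). For a symmetric gossip matrix and one observed node, the latter bounds the squared sensitivity by $\kappa T+O(1)$, where $\kappa$ is the maximum of a Toeplitz symbol. It also notes that the guarantees of both works allow contributions to depend only on the data and the released view. Gradient descent does not meet this condition.

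**Hidden States.** Amplification by iteration (Feldman et al., 2018) uses regularity of the loss, at least Hölder continuous gradients in the version of Chien and Li (2024). For central DP-SGD, suitable non-convex losses remove the benefit of hiding the iterates (Annamalai, 2024; Cebere et al., 2024). The audits of Cebere et al. suggest that some benefit remains when the noise is large relative to the batch size.

**Our Approach.** At a fixed privacy level the noise scale grows like $\sqrt T$, while the clipping bound stays fixed. We disclose the global state once every $N$ rounds, which turns the protocol into an ordinary adaptive composition of blocks. The privacy loss of a block is governed by a Fisher information. A Hermite expansion diagonalizes this information in every dimension, and shows that plane waves in parameter space are asymptotically the worst gradients. The plane waves then give a matching attack.

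Hermite expansions and Gaussian integration by parts are classical (Nualart, 2006). The Gaussian limit of long compositions follows the idea of Dong et al. (2022).

**Our Contributions:**

- We give matching upper and lower bounds on the asymptotic $(\varepsilon,\delta)$-curve and Rényi parameters of adaptive gossip, for every primitive gossip matrix and all the threat models above (Thm. 4). No smoothness or convexity is assumed, and the upper bound is uniform in the dimension.
- We give conditions under which adaptivity has no asymptotic cost (Prop. 8), and under which the adaptive constant is exactly $1/n$ (Section 4).
- We show that the non-adaptive guarantee does not carry over in general. On the complete bipartite graph $K_{2,m}$ with secure summation and $m>4$, the non-adaptive constant is $4/(m(m+4))$ and the adaptive one is $\mathrm e^{4/m-1}/(m+4)$.

## 2 Background

### 2.1 Differential Privacy

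For distributions $\mathbb P,\mathbb P'$ with likelihood ratio $Y=\mathrm d\mathbb P/\mathrm d\mathbb P'$, the hockey-stick and Rényi divergences are

$$H_{\mathrm e^\varepsilon}(\mathbb P\|\mathbb P')=\mathbb E'[Y-\mathrm e^\varepsilon]_+,\qquad R_\alpha(\mathbb P\|\mathbb P')=\frac{\log\mathbb E'Y^\alpha}{\alpha-1}\quad(\alpha>1).$$

Bounding them over all neighboring datasets gives $(\varepsilon,\delta)$-DP and Rényi DP (Mironov, 2017). Neither increases under post-processing. For a Gaussian mechanism whose ratio of sensitivity to noise scale is $a$, we have $R_\alpha=\alpha a^2/2$, and the hockey-stick divergence is

$$\delta_G(\varepsilon;a)=\Phi(-\varepsilon/a+a/2)-\mathrm e^\varepsilon\Phi(-\varepsilon/a-a/2).$$

### 2.2 Adaptive Gossip and Threat Models

Let $W\in\mathbb R^{n\times n}$ be nonnegative, row-stochastic and primitive. Then $W^k\to\mathbf 1\pi^\top$ geometrically, for a positive probability vector $\pi$. The state $\theta_t\in\mathbb R^{n\times d}$ has one row $\theta_t^k$ for each node. Starting from $\theta_0=0$, for $0\le t<T$,

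$$q_t=\theta_t+x_t(\theta_t)+\sigma u_t,\qquad \theta_{t+1}=Wq_t, \tag{2.1}$$

where the $u_t$ have independent standard normal entries. The *view* is $(Sq_t)_{t<T}$, for a fixed matrix $S$ with $S\mathbf 1\ne0$. This covers the following threat models.

1. The secure sums received by node $i$, or the messages it sends: $S=e_i^\top W$ or $S=e_i^\top$.
2. Secure summation, with a coalition $\mathcal C$ that knows its own noise: $S$ has the rows $e_i^\top$ and $e_i^\top W$, $i\in\mathcal C$.
3. No secure summation: $S$ has the rows $e_k^\top$ for $k$ in the closed neighborhood of $\mathcal C$.

Throughout, $W$, $S$ and the protected node $j$ are fixed.

**Definition 1.** *Let $L\ge1$. A pair $(x,x')$ is $L$-admissible if, for every $t$:*

- *the rows $x_t^k$ and $x_t'^k$ are measurable functions of $\theta_t^k$, of norm at most $L$;*
- *$x_t^k=x_t'^k$ for $k\ne j$, and $\|x_t^j(\theta)-x_t'^j(\theta)\|\le1$ for all $\theta$.*

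*We write $\delta^*(\varepsilon)$ and $R^*_\alpha$ for the suprema of $H_{\mathrm e^\varepsilon}$ and $R_\alpha$ between the two views, over all $d$ and all $L$-admissible pairs. Both depend on $(T,\sigma,L)$.*

This is the adaptive model of Koskela and Kulkarni (2025, Section 3.3), together with the bound $L$ that clipping provides. After rescaling by the step size and clipping norm, it includes their gossip gradient descent. There $-x_t^k$ is the sum of the clipped gradients at node $k$, and $L$ bounds the number of records at a node.

### 2.3 Views as Gaussian Projections

The *free system* is (2.1) with $x=0$ and $\sigma=1$. Run it for $N$ rounds with $d=1$, so that $u\in\mathbb R^{nN}$. We use the *plain view* $(Sq_t)_{t<N}$ and the *pinned view*, which also contains $q_{N-1}$.

Each view is linear in $u$, so it carries the same information as $Pu$ for an orthogonal projector $P$. For the plain view, $P=H_N^+H_N$, where $H_N$ is the block lower triangular matrix with blocks $SW^{t-s}$.

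Define $a_t,h_t\in\mathbb R^{nN}$ by $u_t^j=\langle a_t,u\rangle$ and $\theta_t^j=\langle h_t,u\rangle$, and set

$$M_{st}=\langle a_s,Pa_t\rangle,\qquad b_{st}=\langle h_s,Pa_t\rangle,\qquad V_{st}=\|h_s\|^2+\|h_t\|^2-2\langle h_s,Ph_t\rangle. \tag{2.2}$$

A non-adaptive change $c=(c_t)$ in the stream of node $j$ has squared sensitivity $c^\top Mc$ (Koskela and Kulkarni, 2025, Lemma 6). The adaptive analysis also needs $b$ and $V$.

## 3 Privacy Analysis

### 3.1 The Adaptive Symbol

Let the columns of $U$ be an orthonormal basis of $\ker S$. Put $v=U^\top e_j$, $w=U^\top W^\top e_j$, and

$$A(\varphi)=(I-\mathrm e^{-\mathrm i\varphi}W)U,\qquad \Gamma_s=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm e^{\mathrm is\varphi}\big(A(\varphi)^*A(\varphi)\big)^{-1}\mathrm d\varphi .$$

The inverse exists because $W$ is primitive and $\mathbf 1\notin\ker S$. If $\ker S=\{0\}$, all terms containing $\Gamma_s$ are zero. For $s\in\mathbb Z$ define

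$$
\begin{aligned}
M_s&=1_{s=0}-v^\top\Gamma_sv+v^\top\Gamma_{s+1}w+w^\top\Gamma_{s-1}v-w^\top\Gamma_sw,\\
b_s&=1_{s>0}(W^{|s|})_{jj}-w^\top\Gamma_{s-1}v+w^\top\Gamma_sw,\\
V_s&=\sum_{k=1}^{|s|}\|e_j^\top W^k\|^2+\sum_{k\ge1}\|e_j^\top(W^{k+|s|}-W^k)\|^2+2w^\top\Gamma_sw .
\end{aligned}\tag{3.1}
$$

We also put $\tau^2=w^\top\Gamma_0w$. This is the limiting variance of $\theta_t^j$ given the view of the free system.

**Definition 2.** *The adaptive symbol is*

$$\mu(\omega,\varphi)=\sum_{s\in\mathbb Z}\mathrm e^{\mathrm is\varphi}\,\mathrm e^{-\omega^2V_s/2}\,\big(M_s+\omega^2b_sb_{-s}\big),\qquad\omega\ge0,\ \varphi\in[-\pi,\pi].$$

*The adaptive and non-adaptive constants are*

$$\kappa_{\rm ad}=\sup_{\omega,\varphi}\mu(\omega,\varphi),\qquad \kappa=\max_\varphi\mu(0,\varphi).$$

By (3.1), $\mu(0,\varphi)$ is the squared distance from $e_j$ to the range of $A(\varphi)$. For symmetric $W$ and $S=e_i^\top$, it is the symbol of Koskela and Kulkarni (2026). Since $\pi^\top A(0)=0$,

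$$\kappa_{\rm ad}\ge\kappa\ge\pi_j^2/\|\pi\|^2>0. \tag{3.2}$$

The sequences (3.1) are the limits of (2.2) away from the first and last rounds.

**Lemma 3.** *There are $C<\infty$ and $\varrho<1$, depending only on $(W,S)$, such that for both views and all $N$,*

$$|M_{st}|+|b_{st}b_{ts}|\le C\varrho^{|s-t|}.$$

*For each fixed $s$, $(M_{t+s,t},b_{t+s,t},V_{t+s,t})\to(M_s,b_s,V_s)$ as $t\to\infty$ and $N-t\to\infty$. Moreover, $V_s\ge2\tau^2$, and*

$$\sum_s\mathrm e^{\mathrm is\varphi}\mathrm e^{-\omega^2V_s/2}M_s\le\mathrm e^{-\omega^2\tau^2}\kappa\qquad\text{for all }\omega,\varphi. \tag{3.3}$$

We can now state the main result.

**Theorem 4.** *Let $T\to\infty$ and $\sigma/L\to\infty$.*

*(a) For every $\alpha>1$,*

$$R^*_\alpha=(1+o(1))\,\frac{\alpha\,\kappa_{\rm ad}\,T}{2\sigma^2}.$$

*(b) If also $T/\sigma^2\to\lambda\in(0,\infty)$, then for every $\varepsilon\ge0$,*

$$\delta^*(\varepsilon)\to\delta_G\big(\varepsilon;\sqrt{\kappa_{\rm ad}\lambda}\big).$$

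For a fixed $L$ and a target curve $\delta_G(\cdot\,;a)$, the noise scale $\sigma=(1+o(1))\sqrt{\kappa_{\rm ad}T}/a$ is thus asymptotically necessary and sufficient. At this scale the condition $\sigma/L\to\infty$ holds automatically. The limit does not depend on $L$, so the reactions of the other nodes do not affect the leading term.

The theorem follows from three lemmas, proved in the appendices.

### 3.2 The Information Carried by a Block

In the free system of dimension $d$, associate with functions $f_t:\mathbb R^d\to\mathbb R^d$ the score

$$X_f=\sum_{t<N}\langle f_t(\theta_t^j),u_t^j\rangle .$$

The second moment of its conditional expectation given a view is the Fisher information of that view for a drift in direction $f$. Define

$$J_N=\sup\Big\{\mathbb E\big(\mathbb E[X_f\mid\text{pinned view}]\big)^2:\ d\ge1,\ \mathbb E\|f_t(\theta_t^j)\|^2\le1\text{ for all }t\Big\}.$$

For $d=1$ and $T$ rounds, define also

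$$I_T(\omega,\varphi)=\mathbb E\,\Big|\mathbb E\Big[\sum_{t<T}\mathrm e^{\mathrm i(\omega\theta_t^j+t\varphi)}u_t^j\ \Big|\ \text{plain view}\Big]\Big|^2 .$$

**Lemma 5.** *We have $\limsup_{N\to\infty}J_N/N\le\kappa_{\rm ad}$ and $\lim_{T\to\infty}I_T(\omega,\varphi)/T=\mu(\omega,\varphi)$.*

### 3.3 Upper Bound for Adaptive Compositions

Disclosing $q_t$ at the end of each block leaves no hidden state between blocks. This gives the following.

**Lemma 6.** *Fix $N\ge1$.*

*(a) For each $\alpha>1$ there is $C=C(n,N,\alpha)$ such that, for all $T$ and all $\sigma\ge L$,*

$$R_\alpha^*\le\frac{\alpha\lceil T/N\rceil}{2\sigma^2}\Big(J_N+\frac{CL}\sigma\Big).$$

*(b) If $\sigma/L\to\infty$ and $T/\sigma^2\to\lambda\in(0,\infty)$, then $\limsup\delta^*(\varepsilon)\le\delta_G(\varepsilon;\sqrt{\lambda J})$ for every $J>J_N/N$.*

### 3.4 A Matching Attack

The lower bound holds at every horizon and every noise level.

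**Lemma 7.** *For all $T,\sigma,\omega,\varphi$ and $L\ge1$,*

$$\delta^*(\varepsilon)\ge\delta_G\big(\varepsilon;\sqrt{I_T(\omega,\varphi)}/\sigma\big),\qquad R^*_\alpha\ge\frac{\alpha I_T(\omega,\varphi)}{2\sigma^2},$$

*with the convention $\delta_G(\varepsilon;0)=0$. These values are approached, as $d\to\infty$, by pairs in which $x'=0$ and $x_t^j$ is the clipped gradient of a smooth loss. If $\varphi=0$, this loss does not depend on $t$.*

*Proof of Theorem 4.* For the upper bounds, apply Lemma 6 with $N$ fixed, and then let $N\to\infty$ using the first part of Lemma 5. For the lower bounds, apply Lemma 7 and the second part of Lemma 5, and take the supremum over $(\omega,\varphi)$. In (b) we use that $\delta_G(\varepsilon;\cdot)$ is continuous and increasing. ∎

### 3.5 Bounds on the Adaptive Constant

The symbol involves only matrices of size at most $n$, whatever $T$ and $d$ are. The next result often avoids evaluating it.

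**Proposition 8.** *(a) If $\sum_s|b_sb_{-s}|\le\kappa\tau^2$, then $\kappa_{\rm ad}=\kappa$. This includes the case $w=0$, in which the state of node $j$ is observed.*

*(b) Suppose $y_0,y_1,\ldots\in\mathbb R^n$ satisfy $\sum_{k\le t}SW^{t-k}y_k=SW^te_j$ for all $t\ge0$. Then $\sqrt{\kappa_{\rm ad}}\le\sum_k\|y_k\|$.*

## 4 Examples

**The Central Rate.** Let $W$ be doubly stochastic, and let $S=e_i^\top W$ or $S=e_i^\top$. Suppose that $p_k=SW^ke_j$ is nondecreasing in $k$. Its limit is $1/n$. Apply Prop. 8(b) with $y_k=(p_k-p_{k-1})\mathbf 1$ and $p_{-1}=0$. This gives $\kappa_{\rm ad}\le1/n$, and with (3.2),

$$\kappa_{\rm ad}=1/n .$$

In this case the rate $T/n$ holds for arbitrary clipped gradients, with the same constant. One instance is a path with weight $1/3$ on each edge and endpoints $i$ and $j$. There $e_i^\top W^k$ is the law of a stochastically monotone chain started at its lowest state, so its mass at the highest state is nondecreasing.

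**Regular Graphs with Secure Summation.** Let $W$ average over closed neighborhoods in a connected $k$-regular graph. Let the observer $i\ne j$ know its own noise, so that $S$ has the rows $e_i^\top$ and $e_i^\top W$.

Take $y_0=S^+Se_j$, $y_1=W(e_j-y_0)$, and all later vectors zero. Then $\|y_0\|\le k^{-1/2}$, $\|We_j\|\le k^{-1/2}$ and $\|W\|=1$. Prop. 8(b) gives $\kappa_{\rm ad}\le9/k$, independently of the spectral gap.

**An Unbounded Cost of Adaptivity.** Take $K_{2,m}$, with hubs $i,i'$ and $m>4$ leaves, one of which is $j$. Each leaf averages the two hubs. Hub $i'$ averages the leaves, and hub $i$ averages its closed neighborhood, so $W$ is primitive. The observer is $i$. It receives secure sums and knows its own noise.

The kernel of $S$ is spanned by $e_{i'}$ and the zero-sum vectors on the leaves. The matrix $W$ annihilates the latter, and maps $e_{i'}$ to half the indicator of the leaves. Hence $A^*A=\operatorname{diag}(1+m/4,\,I)$ and $\Gamma_s=0$ for $s\neq0$. Also,

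$$v^\top\Gamma_0v=1-\frac1m,\qquad v^\top\Gamma_0w=0,\qquad w^\top\Gamma_0w=\frac1{m+4}.$$

By (3.1), $M_s=0$ for $s\ne0$, $b_s=0$ for $s<0$, and $b_0=V_0/2=1/(m+4)$. With $y=\omega^2/(m+4)$,

$$\mu(\omega,\varphi)=\frac{\mathrm e^{-y}\,(4/m+y)}{m+4}.$$

The maximum is at $y=1-4/m$, so

$$\kappa=\frac4{m(m+4)},\qquad\kappa_{\rm ad}=\frac{\mathrm e^{4/m-1}}{m+4}.$$

At a finite horizon the same calculation gives $M=\operatorname{diag}(1/m,\kappa,\ldots,\kappa)$. The exact non-adaptive squared sensitivity is therefore $1/m+(T-1)\kappa$. For large $T$ and $m$, using it for gradient descent understates the Rényi parameter by a factor of about $m/(4\mathrm e)$. The eigenvalue bound $T\lambda_{\max}(M)=T/m$ overstates it by a factor of about $\mathrm e$.

The reason for the gap is that node $j$ receives the noise of hub $i'$ before the observer does, and its gradient can react to that noise. The symbol does not depend on $\varphi$, so a loss that is the same in every round suffices for the attack.

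**A Symmetric Example.** For general linear views, $\kappa=1/n$ does not imply $\kappa_{\rm ad}=1/n$, even if $W$ is symmetric. Let $W=\mathbf 1\mathbf 1^\top/n$, and let an outside party receive the weighted sum $S=c^\top$. Here $c$ is a probability vector with $c_j=2/n$ and $\|c\|^2=3/n$. One choice is $c=(2,\,2+\sqrt3,\,2-\sqrt3,\,0,0,0)/6$ with $j=1$.

Put $\zeta=\mathrm e^{-\mathrm i\varphi}$. The left kernel of $A(\varphi)$ is spanned by $(1-\zeta)c^\top+\zeta\mathbf 1^\top/n$. This vector has $j$th entry $(2-\zeta)/n$ and squared norm $|2-\zeta|^2/n$. Thus $\mu(0,\varphi)=1/n$ for all $\varphi$.

Next, $\|w\|^2=2/(3n)$, $w^\top v=1/(3n)$ and $A^*A=I+(1-2\cos\varphi)\,n\,ww^\top$. So $(A^*A)^{-1}w=3w/(5-4\cos\varphi)$, and $\Gamma_sw=2^{-|s|}w$. It follows that $\tau^2=2/(3n)$, that $b_s=1/n$ for $s\ge1$, and that $b_s=2^{s-1}/n$ for $s\le0$. As $\omega\to0$,

$$\mu(\omega,0)=\frac1n+\Big(\frac54-\frac23\Big)\frac{\omega^2}{n^2}+o(\omega^2),$$

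and hence $\kappa_{\rm ad}>\kappa=1/n$.

**The Complete Graph without Secure Summation.** Here $S=I$ and $\kappa_{\rm ad}=\kappa=1$. Thm. 10 of Koskela and Kulkarni (2025) states a smaller value. For $W=\mathbf 1\mathbf 1^\top/n$, the vector $\widetilde x_T$ of that theorem is the image of $(\mathbf 1,\mathbf 1/n,\ldots,\mathbf 1/n)$ under its matrix $H_T$. The stated squared sensitivity is thus at most $n+T/n$. Since every node sees every message, the true value is $T$, so that statement does not hold in general.

## 5 Conclusions and Outlook

We have determined the asymptotic worst-case privacy of gossip averaging with clipped, state-dependent contributions. The non-adaptive guarantee carries over exactly when the adaptive symbol attains its supremum at $\omega=0$.

The result is a limit for a fixed network, and we have not given a convergence rate. A certificate for a particular training run would require explicit constants in Lemmas 5 and 6. The attack uses high dimension and may use a round-dependent loss, so smaller constants may hold for restricted classes of losses. Amplification by subsampling and optimizers with local memory remain to be analyzed.

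## A Proof of Lemma 3

**The kernel of the view.** In the free system, $u_t=q_t-Wq_{t-1}$ with $q_{-1}=0$. The kernel of the view is therefore the range of the map

$$(A_Nz)_t=Uz_t-WUz_{t-1},\qquad0\le t<N.$$

Here $z$ is indexed by $\{0,\ldots,N-1\}$ for the plain view and by $\{0,\ldots,N-2\}$ for the pinned view, and is extended by zero.

We claim that $\|z\|\le C\|A_Nz\|$ uniformly in $N$. With $g=A_Nz$,

$$(I-\mathbf 1\pi^\top)Uz_t=\sum_{k=0}^t(W^k-\mathbf 1\pi^\top)g_{t-k}.$$

By Young's inequality, this sequence has norm at most $C\|g\|$. Since $SU=0$,

$$(\pi^\top Uz_t)\,S\mathbf 1=-S(I-\mathbf 1\pi^\top)Uz_t .$$

As $S\mathbf 1\ne0$, this bounds the remaining component of $Uz_t$ and proves the claim.

Consequently, $G_N=A_N^\top A_N$ is block tridiagonal, its spectrum lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$, and

$$P=I-A_NG_N^{-1}A_N^\top .$$

Enlarging the interval if needed, it also contains the spectrum of the operator $G$ on $\ell^2(\mathbb Z)$ with symbol $A(\varphi)^*A(\varphi)$. The blocks of $G$ and $G_N$ agree on $\{0,\ldots,N-2\}$, and $(G^{-1})_{st}=\Gamma_{s-t}$.

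**Decay and convergence.** We use the standard argument for inverses of band matrices (cf. Demko et al., 1984). Write

$$G_N^{-1}=c_2^{-1}\sum_{m\ge0}(I-G_N/c_2)^m .$$

The $m$th power has norm at most $\varrho^m$, where $\varrho=1-c_1/c_2$. Its $(s,t)$ block vanishes if $|s-t|>m$. It equals the corresponding block for $G$ if $[t-m,t+m]\subset[0,N-2]$. Hence $\|(G_N^{-1})_{st}\|\le C\varrho^{|s-t|}$, and $(G_N^{-1})_{t+s,t}\to\Gamma_s$ as $t,N-t\to\infty$.

The vector $A_N^\top a_t$ has the block $v$ at time $t$ and the block $-w$ at time $t-1$. The vector $A_N^\top h_t$ has the single block $w$ at time $t-1$. Blocks outside the index set are omitted. Furthermore,

$$\langle h_s,a_t\rangle=1_{s>t}(W^{|s-t|})_{jj},\qquad V_{st}=\|h_s-h_t\|^2+2\langle h_s,(I-P)h_t\rangle,$$

and $\|h_{t+s}-h_t\|^2$ converges to the two sums in the formula for $V_s$. Substitution in (2.2) gives the limits (3.1).

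It also shows that $b_{st}$ is bounded, that $|b_{st}|\le C\varrho^{t-s}$ for $s\le t$, and that $|M_{st}|\le C\varrho^{|s-t|}$. This proves the decay estimate.

**The inequalities.** We have

$$V_{st}=\|P(h_s-h_t)\|^2+\|(I-P)h_s\|^2+\|(I-P)h_t\|^2,$$

and each of the last two terms tends to $\tau^2$. So $V_s\ge2\tau^2=V_0$.

The sequence $\exp(-\omega^2(V_s-V_0)/2)$ is a limit of Gaussian kernels. It is therefore positive definite, and it equals $1$ at $s=0$. By Herglotz's theorem it is the Fourier sequence of a probability measure. The left side of (3.3) is thus $\mathrm e^{-\omega^2\tau^2}$ times an average of values of $\mu(0,\cdot)$. ∎

## B Proof of Lemma 5

**Step 1: two copies.** Let $u^\circ$ be an independent copy of $u$, and put $\tilde u=Pu+(I-P)u^\circ$ in each of the $d$ coordinates. Given the view, $u$ and $\tilde u$ are independent and identically distributed. So, for square-integrable $X$,

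$$\mathbb E\big|\mathbb E[X\mid\text{view}]\big|^2=\mathbb E\big[X(u)\overline{X(\tilde u)}\big].$$

We omit the superscript $j$ in this appendix. In each coordinate,

$$\operatorname{Cov}(u_s,\tilde u_t)=M_{st},\qquad\operatorname{Cov}(\theta_s,\tilde u_t)=b_{st},\qquad\operatorname{Cov}(u_s,\tilde\theta_t)=b_{ts},$$

$$\operatorname{Var}(\theta_s-\tilde\theta_t)=V_{st},\qquad\operatorname{Cov}(\theta_s,u_s)=\operatorname{Cov}(\tilde\theta_t,\tilde u_t)=0.$$

Let the $f_t$ be polynomials or plane waves, with Jacobians $\nabla f_t$. Gaussian integration by parts, first in $u_s$ and then in $\tilde u_t$, gives

$$
\begin{aligned}
\mathbb E\big[\langle f_s(\theta_s),u_s\rangle\langle f_t(\tilde\theta_t),\tilde u_t\rangle\big]
={}&M_{st}\,\mathbb E\langle f_s(\theta_s),f_t(\tilde\theta_t)\rangle\\
&+b_{st}b_{ts}\,\mathbb E\operatorname{tr}\big(\nabla f_s(\theta_s)\nabla f_t(\tilde\theta_t)\big).
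\end{aligned}\tag{B.1}
$$

**Step 2: plane waves.** Apply (B.1) to $f_t(\theta)=\mathrm e^{\mathrm i(\omega\theta+t\varphi)}$, with the second factor conjugated. This yields

$$I_T(\omega,\varphi)=\sum_{s,t<T}\mathrm e^{\mathrm i(s-t)\varphi}\,\mathrm e^{-\omega^2V_{st}/2}\big(M_{st}+\omega^2b_{st}b_{ts}\big).$$

Lemma 3 and dominated convergence give $I_T/T\to\mu(\omega,\varphi)$.

It remains to bound $J_N$, so from now on we use the pinned view. Note that $\mathbb EX_f^2=\sum_t\mathbb E\|f_t(\theta_t)\|^2$. Setting $f_0=0$ therefore changes $\sqrt{J_N}$ by at most $1$. By truncating Hermite expansions, we may also take the other $f_t$ to be polynomials. Let $Q(f)$ be the sum of (B.1) over $1\le s,t<N$.

**Step 3: the case $w=0$.** Here $Ph_s=h_s$, so $b_{st}=0$ for $s\le t$, and the second term of (B.1) vanishes. The matrix $F_{st}=\mathbb E\langle f_s(\theta_s),f_t(\tilde\theta_t)\rangle$ is the Gram matrix of the variables $\mathbb E[f_t(\theta_t)\mid\text{view}]$. It is positive semidefinite, with diagonal entries at most $1$.

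The eigenvalues of the Toeplitz matrix $(M_{s-t})$ are at most $\kappa$. By Lemma 3,

$$Q(f)\le\kappa N+\sum_{s,t}|M_{st}-M_{s-t}|=\kappa N+o(N).$$

Assume from now on that $w\ne0$.

**Step 4: diagonalization.** Put $r_t=\|h_t\|$ and $\rho_{st}=\langle h_s,Ph_t\rangle/(r_sr_t)$. The increments $r_t^2-r_{t-1}^2=\|e_j^\top W^t\|^2$ lie in $[1/n,1]$. Hence $r_t\to\infty$, and $r_{t+s}-r_t\to0$ for fixed $s$.

Let $\xi\sim\mathcal N(0,I_d)$. Let $\mathcal H_k$ be the space of maps $g:\mathbb R^d\to\mathbb R^d$ whose components are linear combinations of Hermite polynomials of total degree $k$, with norm $\|g\|^2=\mathbb E\|g(\xi)\|^2$. Consider the symmetric bilinear form

$$B(g,g')=\mathbb E\operatorname{tr}\big(\nabla g(\xi)\nabla g'(\xi)\big).$$

For $g\in\mathcal H_k$, Cauchy–Schwarz and integration by parts give

$$B(g,g)\le\mathbb E\|\nabla g\|_F^2=k\|g\|^2,\qquad\|g\|^2+B(g,g)=\mathbb E\big(\langle\xi,g\rangle-\operatorname{div}g\big)^2\ge0 .$$

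So the eigenvalues of $B$ on $\mathcal H_k$ lie in $[-1,k]$, for every $d$. They are zero if $k=0$.

Choose an orthonormal eigenbasis of each $\mathcal H_k$. Enumerate all these basis vectors as $\psi_p$, with degrees $k_p$ and eigenvalues $\nu_p$. Expand $f_t(r_t\xi)=\sum_p\gamma_{tp}\psi_p(\xi)$, so that $\sum_p\gamma_{tp}^2\le1$.

We use Mehler's formula for two standard Gaussian vectors with cross-covariance $\rho I$. It says that Hermite polynomials of different degrees are uncorrelated, and that inner products in degree $k$ are multiplied by $\rho^k$. Differentiation lowers the degree by one. Thus (B.1) becomes

$$Q(f)=\sum_p\sum_{s,t}\gamma_{sp}\gamma_{tp}\,K_{st}(k_p,\nu_p),\qquad K_{st}(k,\nu)=\rho_{st}^kM_{st}+\nu\rho_{st}^{k-1}\frac{b_{st}b_{ts}}{r_sr_t}, \tag{B.2}$$

where the last term is absent for $k=0$.

**Step 5: a bound uniform in the degree.** By Appendix A, for $1\le t<N$,

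$$\|(I-P)h_t\|^2=w^\top(G_N^{-1})_{t-1,t-1}w\ge c:=\|w\|^2/c_2>0 .$$

Hence

$$|\rho_{st}|\le\sqrt{(1-c/r_s^2)(1-c/r_t^2)}\le\mathrm e^{-c/(r_sr_t)}.$$

For $k\ge1$, it follows that $k|\rho_{st}|^{k-1}/(r_sr_t)\le n+1/c$. Since $|\nu|\le k$, Lemma 3 gives

$$|K_{st}(k,\nu)|\le C\varrho^{|s-t|}\quad\text{uniformly in }N,k,\nu. \tag{B.3}$$

**Step 6: the local limit.** Fix $\ell$, and split $\{1,\ldots,N-1\}$ into consecutive intervals of length $\ell$, the last possibly shorter. Consider an interval starting at $t_0$, put $r=r_{t_0}$, and let $t_0,N-t_0\to\infty$. For $s,t$ in this interval,

$$1-\rho_{st}=\frac{V_{st}-(r_s-r_t)^2}{2r_sr_t}=\frac{V_{s-t}+o(1)}{2r^2}.$$

Set $\omega^2=k/r^2$. Then $\rho_{st}^k=\exp(-\omega^2(V_{s-t}+o(1))/2)$, where the $o(1)$ does not depend on $k$. Since $V_{s-t}\ge2\tau^2>0$,

$$\sup_{k\ge0}\ (1+\omega^2)\,\big|\rho_{st}^k-\mathrm e^{-\omega^2V_{s-t}/2}\big|\to0 .$$

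Put $\beta=\max(\nu,0)/k\in[0,1]$, with $\beta=0$ if $k=0$. Because $\nu\ge-1$, we have $\nu/(r_sr_t)=\beta\omega^2(1+o(1))+o(1)$. Therefore, uniformly in $(k,\nu)$,

$$K_{st}(k,\nu)=\mathrm e^{-\omega^2V_{s-t}/2}\big(M_{s-t}+\beta\omega^2b_{s-t}b_{t-s}\big)+o(1).$$

The main term is a Toeplitz matrix. Its symbol is $\beta\mu(\omega,\varphi)$ plus $1-\beta$ times the left side of (3.3), and so is at most $\kappa_{\rm ad}$. The largest eigenvalue of this $\ell\times\ell$ block of $K(k,\nu)$ is thus at most $\kappa_{\rm ad}+o(1)$, uniformly in $(k,\nu)$.

**Step 7: summation.** Fix $\eta>0$. By Step 6, each interval contributes at most $\ell(\kappa_{\rm ad}+\eta)$ to (B.2), apart from a number of intervals that is bounded independently of $N$, $d$ and $f$.

For the other terms, use (B.3) and $\sum_p|\gamma_{sp}\gamma_{tp}|\le1$. Each exceptional interval contributes at most $C\ell$. The pairs $(s,t)$ that lie in different intervals contribute at most $C(N/\ell+1)$ in total. Hence

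$$\limsup_{N\to\infty}J_N/N\le\kappa_{\rm ad}+\eta+C/\ell .$$

Let $\eta\to0$ and then $\ell\to\infty$. ∎

## C Proof of Lemma 6

Take an $L$-admissible pair with $\sigma\ge L$, and denote its laws by $\mathbb P,\mathbb P'$. Extend the run with zero contributions to $m=\lceil T/N\rceil$ blocks of $N$ rounds, and disclose the last $q_t$ of each block. The original view is a post-processing of this output. The initial state of each block is a function of the earlier outputs.

**One block.** Condition on the earlier outputs. Put $\eta=L/\sigma$, so that $1/\sigma\le\eta\le1$. In what follows, constants depend only on $n$, $N$ and the order $p$ of the moment.

Let $\mathbb Q$ be the law of the block with zero contributions, and set $u_t=(q_t-\theta_t)/\sigma$. Under $\mathbb Q$, the $u_t$ are independent standard Gaussians. The path density of $\mathbb P$ with respect to $\mathbb Q$ is

$$\Lambda=\exp\Big(\frac1\sigma\sum_t\langle x_t,u_t\rangle-\frac1{2\sigma^2}\sum_t\|x_t\|_F^2\Big).$$

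Define $\Lambda'$ likewise with $x'$. Put $X=\sum_t\langle x_t^j-x_t'^j,u_t^j\rangle$.

Under $\mathbb Q$, the state $\theta_t^j$ is a constant plus $\sigma$ times the state of the free system. So $X=X_f$ for some functions with $\|f_t\|\le1$. The output of the block generates the same $\sigma$-field $\mathcal V$ as the pinned view. Hence

$$\mathbb E_{\mathbb Q}\big(\mathbb E_{\mathbb Q}[X\mid\mathcal V]\big)^2\le J_N .$$

If $g_t$ is predictable and $\sum_t\|g_t\|_F^2\le a^2$, successive conditioning gives

$$\mathbb E_{\mathbb Q}\exp\Big(y\sum_t\langle g_t,u_t\rangle\Big)\le\mathrm e^{y^2a^2/2}\qquad(y\in\mathbb R).$$

This bound does not involve $d$. It applies to $X$ with $a^2=N$, and to the first sum in $\log\Lambda'$ with $a^2=nN\eta^2$. Also $\big|\|x_t^j\|^2-\|x_t'^j\|^2\big|\le2L$, so

$$|\sigma\log(\Lambda/\Lambda')-X|\le N\eta .$$

Use $|\mathrm e^y-1|\le|y|\mathrm e^{|y|}$, $|\mathrm e^y-1-y|\le y^2\mathrm e^{|y|}$ and Hölder's inequality. In $L^p(\mathbb Q)$, for every finite $p$, we obtain

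$$\|\Lambda'-1\|_p=O(\eta),\qquad\|1/\Lambda'\|_p=O(1),\qquad\|\sigma(\Lambda-\Lambda')-X\|_p=O(\eta).$$

The likelihood ratio $Y$ of the block output satisfies

$$\sigma(Y-1)=\frac{\mathbb E_{\mathbb Q}[\sigma(\Lambda-\Lambda')\mid\mathcal V]}{\mathbb E_{\mathbb Q}[\Lambda'\mid\mathcal V]} .$$

Conditional expectation contracts $L^p$. By Jensen's inequality, the reciprocal of the denominator is at most $\mathbb E_{\mathbb Q}[1/\Lambda'\mid\mathcal V]$. Therefore

$$\big\|\sigma(Y-1)-\mathbb E_{\mathbb Q}[X\mid\mathcal V]\big\|_p=O(\eta).$$

Changing measure by $\Lambda'$ and applying Hölder's inequality once more,

$$\mathbb E'Y=1,\qquad\mathbb E'(Y-1)^2\le\frac{J_N+O(\eta)}{\sigma^2},\qquad\mathbb E'|Y-1|^p=O(\sigma^{-p}). \tag{C.1}$$

These bounds are uniform in the earlier outputs, the dimension and the admissible pair.

**Part (a).** For $y\ge0$,

$$y^\alpha\le1+\alpha(y-1)+\tfrac12\alpha(\alpha-1)(y-1)^2+C_\alpha\big(|y-1|^3+|y-1|^{\alpha+3}\big).$$

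By (C.1), each block has conditional Rényi divergence at most $\alpha(J_N+C\eta)/(2\sigma^2)$. Uniform bounds of this kind add under adaptive composition (Mironov, 2017, Prop. 1). This proves (a).

**Part (b).** Take any sequence of admissible pairs along the stated limit, and put $\chi=NJ/\sigma^2$. Let $Y_1,\ldots,Y_m$ be the conditional likelihood ratios of the blocks. By (C.1), eventually $\mathbb E'[Y_k^2\mid\text{past}]\le1+\chi$ for all $k$.

Take independent standard normal variables $Z_k$, and set

$$\tilde Y_k=Y_k\,\mathrm e^{s_kZ_k-s_k^2/2},\qquad\text{where}\quad\mathrm e^{s_k^2}=\frac{1+\chi}{\mathbb E'[Y_k^2\mid\text{past}]} .$$

Then $0\le s_k^2\le\chi$. Under $\mathbb P'$, the variables $\xi_k=\tilde Y_k-1$ are martingale differences with conditional variance exactly $\chi$. Their conditional absolute $p$th moments are $O(\sigma^{-p})$, with constants that may now depend on $J$.

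We have $m=O(\sigma^2)$ and $m\chi\to a^2:=\lambda J$. Consequently, $\sum_k\mathbb E'|\xi_k|^3\to0$. The fourth-moment bound also gives $\sum_k\xi_k^2\to a^2$ in $L^2$.

By the martingale central limit theorem (Hall and Heyde, 1980, Cor. 3.1), a martingale array has an $\mathcal N(0,a^2)$ limit if its conditional variances sum in the limit to the constant $a^2$ and the conditional Lindeberg condition holds. The third-moment bound implies that condition. Expanding the logarithm, we obtain

$$\log\prod_k\tilde Y_k\ \Rightarrow\ \mathcal N(-a^2/2,\,a^2).$$

Given all the outputs, the product of the extra factors has mean $1$. By Jensen's inequality, the hockey-stick divergence is therefore at most

$$\mathbb E'\Big[\prod_k\tilde Y_k-\mathrm e^\varepsilon\Big]_+=1-\mathbb E'\min\Big\{\prod_k\tilde Y_k,\ \mathrm e^\varepsilon\Big\}.$$

The minimum is a bounded continuous function of $\log\prod_k\tilde Y_k$, so the right side converges to $\delta_G(\varepsilon;a)$. The sequence of pairs was arbitrary, which proves (b). ∎

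## D Proof of Lemma 7

Write $I=I_T(\omega,\varphi)$. We may assume $I>0$. For even $d$, define $F_t:\mathbb R^d\to\mathbb R^d$ by

$$[F_t(\theta)]_p=\sqrt{2/d}\cdot\begin{cases}\cos(\omega\theta_p/\sigma+t\varphi),&p\text{ odd},\\ \sin(\omega\theta_p/\sigma+t\varphi),&p\text{ even}.\end{cases}$$

Each component depends only on its own coordinate, so $F_t$ is the gradient of a smooth function. Let $x_t^j=F_t/\max\{1,\|F_t\|\}$, and let the other rows of $x$, and all of $x'$, be zero. This pair is $L$-admissible.

Fix $T$ and $\sigma$, and let $d\to\infty$. Under $\mathbb P'$, the process $\theta/\sigma$ is the free system, and its coordinates are independent. By the law of large numbers, $\|F_t(\theta_t^j)\|\to1$ in probability for each $t$. The path likelihood ratio thus satisfies

$$\log\Lambda=\frac X\sigma-\frac T{2\sigma^2}+o_{\mathbb P'}(1),\qquad X=\sum_t\langle F_t(\theta_t^j),u_t^j\rangle .$$

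Let $Z=\mathbb E'[X\mid\text{view}]$, which is a statistic of the view. Group the coordinates in consecutive pairs. Then $(X,Z)$ is $\sqrt{2/d}$ times a sum of $d/2$ independent, identically distributed, centered vectors, whose law does not depend on $d$.

The two coordinates of a pair contribute independent copies of the real and imaginary parts of the sum that defines $I$. Hence

$$\operatorname{Var}X=T,\qquad\operatorname{Var}Z=\operatorname{Cov}(X,Z)=I .$$

By the central limit theorem, $(Z,\log\Lambda)$ has a jointly Gaussian limit under $\mathbb P'$. In this limit the mean of $\log\Lambda$ is minus half its variance, and its covariance with $Z$ is $I/\sigma$.

Under these conditions, Le Cam's third lemma (van der Vaart, 1998, Example 6.7) states that the limit of $Z$ under $\mathbb P$ is shifted by that covariance:

$$Z\Rightarrow\mathcal N(0,I)\ \text{ under }\mathbb P',\qquad Z\Rightarrow\mathcal N(I/\sigma,\,I)\ \text{ under }\mathbb P.$$

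These limits form a Gaussian mechanism with ratio $\sqrt I/\sigma$. Its hockey-stick divergence is attained by a threshold event, which gives the bound on $\delta^*$. The bound on $R_\alpha^*$ follows from post-processing and the lower semicontinuity of Rényi divergence under weak convergence (van Erven and Harremoës, 2014, Thm. 19). ∎

## E Proof of Proposition 8

**(a)** By Lemma 3 and the hypothesis,

$$\mu(\omega,\varphi)\le\mathrm e^{-\omega^2\tau^2}\Big(\kappa+\omega^2\sum_s|b_sb_{-s}|\Big)\le\kappa\,\mathrm e^{-\omega^2\tau^2}(1+\omega^2\tau^2)\le\kappa .$$

If $w=0$, then $b_s=0$ for $s\le0$ by (3.1), so the hypothesis holds.

**(b)** Consider the scalar free system with the plain view. By the hypothesis, the centered Gaussian variable

$$u_t^j-\sum_{k<T-t}\langle y_k,u_{t+k}\rangle$$

is uncorrelated with every $Sq_s$, $s<T$. It is also uncorrelated with $u_0,\ldots,u_{t-1}$. By joint Gaussianity, it is independent of the view and $\theta_t^j$ taken together.

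Put $f_t=\mathrm e^{\mathrm i(\omega\theta_t^j+t\varphi)}$. It follows that

$$\mathbb E\Big[\sum_tf_tu_t^j\ \Big|\ \text{view}\Big]=\sum_k\mathbb E\Big[\sum_{t<T-k}f_t\langle y_k,u_{t+k}\rangle\ \Big|\ \text{view}\Big].$$

For each $k$, the terms of the inner sum are martingale differences, so that sum has $L^2$ norm at most $\sqrt T\|y_k\|$. Thus $\sqrt{I_T(\omega,\varphi)/T}\le\sum_k\|y_k\|$. Let $T\to\infty$, apply Lemma 5, and take the supremum over $(\omega,\varphi)$. ∎
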